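# A Short Convergence Proof for Projected Gradient Descent with the Trimmed Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression can be made robust by keeping only the observations with the largest marginal likelihood. Andrade and Takeda [2023] select these observations by projected gradient descent. They use Kurdyka–Łojasiewicz theory to show that the method converges to a stationary point at a locally linear rate. We give a self-contained proof that rests on one quadratic identity and a four-line lemma about contractions. The limit and the rate come out of the same step, with an explicit contraction factor. The proof also covers the largest permitted step size, where the usual sufficient-decrease inequality fails. For this step size alone, ties in the projection matter: any fixed ranking of the supports gives convergence, whereas with unrestricted tie-breaking the statement is false already for two data points.

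## 1 INTRODUCTION

A few corrupted responses can ruin a Gaussian process (GP) fit. The trimmed marginal likelihood of Andrade and Takeda [2023] guards against this by retaining only $m=\lceil(1-\nu)n\rceil$ of the $n$ observations, where $\nu\in[0,1)$ is a trimming factor. For fixed hyper-parameters, the $s:=n-m$ discarded observations are found by applying projected gradient descent (PGD) to

$$\underset{\mathbf b\in C}{\text{minimize}}\quad f(\mathbf b):=(\mathbf y+\mathbf b)^T\Sigma^{-1}(\mathbf y+\mathbf b),\qquad C:=\{\mathbf b\in\mathbb R^n:\|\mathbf b\|_0\le s\}. \tag{P}$$

Here $\mathbf y$ holds the responses, $\Sigma=K+\sigma^2I$ is their positive definite covariance matrix, and $\|\cdot\|_0$ is the number of non-zero entries.

The main theorem of that paper (Theorem 1 there) states that PGD converges from any starting point to a stationary point, at a locally linear rate. The obstacle is that $C$ is not convex, so the projection onto $C$ is discontinuous.

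In this work, we use the fact that each PGD step applies one of finitely many contractions. If the steps tend to zero, then all contractions still in use must eventually share their fixed point. This gives convergence and the linear rate at once (see Section 3.2). We also clarify the role of ties at the largest step size (see Section 4.2). All proofs are in Appendix A.

## 2 RELATED WORK

PGD for Problem (P) is also known as iterative hard thresholding. Below, $1/c$ is the step size and $L$ is the smallest Lipschitz constant of $\nabla f$. Earlier arguments fall roughly into three groups.

**Kurdyka–Łojasiewicz (KL) Arguments** The proof of Andrade and Takeda [2023] relies on boundedness of the iterates and on the KL property with exponent $1/2$. The underlying theory [Attouch et al., 2013, Li and Pong, 2018] is very general. However, it requires subdifferential calculus, a computation of the exponent, and abstract convergence and rate theorems.

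**Finiteness Arguments** For least squares with $c>L$, elementary proofs of convergence were given in [Blumensath and Davies, 2008, Beck and Eldar, 2013]. Our descent inequality is the standard one from these works. The closest argument to ours is [Cartis and Thompson, 2015, Lemma 3.5]. It compares each iterate with the least squares solution on its support, and uses that there are only finitely many such solutions. We borrow this idea. Their proof estimates the retained and the dropped coordinates separately, and then obtains stationarity by distinguishing whether the limit has full support. That lemma gives no rate, and it assumes a sufficient decrease that can fail for $c=L$.

**Local Arguments** Viewing PGD as a finite union of well-behaved maps follows [Tam, 2018, Dao and Tam, 2019], who prove local convergence. Local rates are studied in [Vu and Raich, 2022]. For $c>L$, Alcantara and Lee [2022, Theorem 2.1] obtain a linear rate from subspace identification and the contraction property of the gradient step. However, they assume that the PGD map is single-valued at an accumulation point. Their Theorem 3.2 replaces this assumption by a KL condition.

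These elementary routes thus need a convergence proof followed by a separate local analysis. Our simplification is to use the contraction property first. One triangle inequality then replaces the coordinate-wise estimates, and no local analysis remains to be done. We need no boundedness argument, accumulation points or neighborhoods, and for $c>L$ we never examine how the support changes.

## 3 PROPOSED APPROACH

Throughout, $\|\cdot\|$ is the Euclidean norm. Since $\nabla f(\mathbf b)=2\Sigma^{-1}(\mathbf y+\mathbf b)$, we have $L=2/\lambda_{\min}(\Sigma)$. As in [Andrade and Takeda, 2023], $c$ may be any Lipschitz constant of $\nabla f$, i.e. $c\ge L$.

### 3.1 PROJECTED GRADIENT DESCENT (PGD)

The gradient step $G(\mathbf b):=\mathbf b-\frac1c\nabla f(\mathbf b)$ is affine, with

$$G(\mathbf b)-G(\mathbf b')=M(\mathbf b-\mathbf b'),\qquad M:=I-\tfrac2c\Sigma^{-1}. \tag{1}$$

The matrix $M$ is symmetric, and its eigenvalues lie in $[0,\rho]$, where

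$$\rho:=1-\frac{2}{c\,\lambda_{\max}(\Sigma)}<1 .$$

Hence $G$ is a $\rho$-contraction, i.e. it is Lipschitz with constant $\rho$. If $c>L$, then $M$ is positive definite.

By a *support* we mean a set $J\subseteq\{1,\dots,n\}$ with $|J|=s$. Let $P_J$ be the matrix that sets all coordinates outside $J$ to zero. We call $J$ *admissible* for $\mathbf z$ if $|\mathbf z(i)|\ge|\mathbf z(j)|$ for all $i\in J$ and $j\notin J$. Equivalently, $J$ maximizes $\|P_J\mathbf z\|_1$ among all supports. The points of $C$ nearest to $\mathbf z$ are exactly the vectors $P_J\mathbf z$ with $J$ admissible. Starting from any $\mathbf b_0\in\mathbb R^n$, PGD therefore iterates

$$\mathbf z_k:=G(\mathbf b_k),\qquad \mathbf b_{k+1}:=P_{J_k}\mathbf z_k,\qquad J_k\text{ admissible for }\mathbf z_k. \tag{2}$$

Ties are broken by a *fixed ranking* if $J_k$ is always the first admissible support in some fixed ordering of all supports. Preferring smaller indices is an example.

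Following Beck and Eldar [2013], we call $\mathbf b_*$ *stationary* if it is a point of $C$ nearest to $G(\mathbf b_*)$. This implies stationarity in the subdifferential sense (see Section 4.1).

### 3.2 CONVERGENCE GUARANTEE

By (2), every step applies one of the finitely many $\rho$-contractions $P_J\circ G$. The following lemma is all we need to know about such sequences.

**Lemma 1.** *Let $\mathbf x_{k+1}=\Phi_k(\mathbf x_k)$, where the $\Phi_k$ belong to a finite set of $\rho$-contractions of $\mathbb R^n$. If $\mathbf x_{k+1}-\mathbf x_k\to0$, then there is a point $\mathbf x_*$ such that, for all large $k$,*

$$\Phi_k(\mathbf x_*)=\mathbf x_*\qquad\text{and}\qquad\|\mathbf x_{k+1}-\mathbf x_*\|\le\rho\,\|\mathbf x_k-\mathbf x_*\|.$$

It then remains to check that the steps of PGD tend to zero, which leads to the main result.

**Theorem 1.** *Let $c\ge L$, and let $\{\mathbf b_k\}$ be any sequence generated by (2). If $c=L$, let ties be broken by a fixed ranking. Then $\{\mathbf b_k\}$ converges to a stationary point $\mathbf b_*$, and for all large $k$,*

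$$\|\mathbf b_{k+1}-\mathbf b_*\|\le\rho\,\|\mathbf b_k-\mathbf b_*\|.$$

Both proofs are in Appendix A.1. Note that nothing is assumed about $\mathbf y$, the starting point, or uniqueness of the projection at the limit. Also note that Andrade and Takeda [2023] write the projection as a single-valued map without naming a rule for ties. For $c>L$ we allow every rule. For $c=L$ some restriction is unavoidable, as we show in Section 4.2.

## 4 ANALYSIS

Here we discuss the scope of Theorem 1. Its proof uses nothing from this section.

### 4.1 STATIONARY POINTS

Let $\mathbf b_*$ be stationary. Expanding $\|\mathbf b_*-G(\mathbf b_*)\|^2\le\|\mathbf x-G(\mathbf b_*)\|^2$ gives

$$\nabla f(\mathbf b_*)^T(\mathbf x-\mathbf b_*)\ge-\tfrac c2\|\mathbf x-\mathbf b_*\|^2\qquad\text{for all }\mathbf x\in C. \tag{3}$$

Hence $0$ is a Fréchet subgradient, and so a limiting subgradient, of $f+\delta_C$ at $\mathbf b_*$, where $\delta_C$ is the indicator function of $C$. This is the notion of stationarity used in KL theory.

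Andrade and Takeda [2023] project onto $C$, but write the constraint of their problem as $\|\mathbf b\|_0=s$. The difference matters only for degenerate data. If $\|\mathbf b_*\|_0<s$, then one of the $s$ largest entries of $G(\mathbf b_*)$ in magnitude is zero. The projection then discards nothing, so $G(\mathbf b_*)=\mathbf b_*$ and $\mathbf b_*=-\mathbf y$, the global minimizer of $f$. Thus, whenever $\|\mathbf y\|_0\ge s$, the limit satisfies the equality constraint, and by (3) it is stationary for that problem too.

### 4.2 TIES AT THE LARGEST STEP SIZE

Let $n=2$, $s=1$, $\mathbf y=(-2,-2)^T$, and

$$\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

This matrix arises from a squared exponential covariance with signal variance $3/2$, correlation $2/3$ and $\sigma^2=1/2$. For $c=L=2$ we get

$$G(\mathbf b)=\frac{\mathbf b(1)+\mathbf b(2)+2}{3}\begin{pmatrix}1\\1\end{pmatrix},$$

so both supports are always admissible. With unit vectors $\mathbf e_1,\mathbf e_2$, the sequence $\mathbf b_k=(1-3^{-k})\,\mathbf e_{i_k}$ therefore satisfies (2) for every choice of $i_k\in\{1,2\}$. If $i_k$ alternates, it does not converge. Since the points $\mathbf z_k$ are distinct, this can happen even with a single-valued choice of the projection.

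The next result shows that such switching between equally good solutions is the only possible failure, and that it is exceptional.

**Proposition 1.** *Let $c=L$, with ties broken arbitrarily. Then there is a finite set of stationary points, all with the same value of $f$, whose distance to $\mathbf b_k$ is $O(\rho^k)$. Moreover, for each fixed $\Sigma$, the conclusion of Theorem 1 holds for all $\mathbf y$ outside a set of Lebesgue measure zero.*

The proof is in Appendix A.2.

### 4.3 OUTLIER REJECTION

For completeness, we also prove the other guarantee of Andrade and Takeda [2023], their Proposition 1. Fix the covariates, and write $K=\eta R_{\mathbf l}$, where $R_{\mathbf l}$ is the squared exponential correlation matrix with length-scales $\mathbf l$. As in that paper, $\eta,\sigma^2>0$, the vector $\mathbf l$ ranges over a compact set $\mathbb D\subset(0,\infty)^d$, and each $R_{\mathbf l}$ is positive definite. Let $\boldsymbol\theta:=(\eta,\mathbf l,\sigma^2)$. The marginal likelihood $p(\mathbf y_S|\boldsymbol\theta)$ is the density of $N(0,\Sigma_S)$, where $\Sigma_S$ is the principal submatrix of $\Sigma$ indexed by $S$.

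**Proposition 2.** *Let $V$ be a set of at most $\lfloor\nu n\rfloor$ indices. Suppose that $|y_i|\to\infty$ for $i\in V$, while the other responses stay bounded. Then, eventually, every maximizer $(S,\boldsymbol\theta)$ of $p(\mathbf y_S|\boldsymbol\theta)$ subject to $|S|=m$ satisfies $S\cap V=\emptyset$.*

The proof is in Appendix A.3.

## 5 CONCLUSIONS

PGD for the trimmed marginal likelihood switches between finitely many contractions, and its steps tend to zero. These two facts already give global convergence at an eventually linear rate, without KL theory or a separate local analysis. In practice, the largest step size $1/L$ can be used safely if ties are resolved by index. The error then eventually shrinks in each step by the factor $1-\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma)$ or better.

## A PROOFS

### A.1 CONVERGENCE GUARANTEE

**Proof of Lemma 1.** Let $\mathbf p_k$ be the fixed point of the contraction $\Phi_k$. Then $\|\mathbf x_{k+1}-\mathbf p_k\|\le\rho\|\mathbf x_k-\mathbf p_k\|$, so the triangle inequality gives

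$$(1-\rho)\|\mathbf x_k-\mathbf p_k\|\le\|\mathbf x_{k+1}-\mathbf x_k\|\to0 .$$

Hence also $\mathbf p_{k+1}-\mathbf p_k\to0$. Since $\mathbf p_k$ takes only finitely many values, it is eventually equal to a constant $\mathbf x_*$. ∎

**Proof of Theorem 1.** Let $\mathbf d_k:=\mathbf b_{k+1}-\mathbf b_k$.

*Step 1: It suffices to show that $\mathbf d_k\to0$.* In that case, Lemma 1 with $\Phi_k=P_{J_k}\circ G$ gives a limit $\mathbf b_*\in C$ and the stated rate. For every $\mathbf x\in C$ we have $\|\mathbf b_{k+1}-G(\mathbf b_k)\|\le\|\mathbf x-G(\mathbf b_k)\|$. Letting $k\to\infty$ shows that $\mathbf b_*$ is stationary.

*Step 2: Descent.* We have the identity

$$\tfrac2c\big(f(\mathbf b_{k+1})-f(\mathbf b_k)\big)+\mathbf d_k^TM\mathbf d_k=\|\mathbf b_{k+1}-\mathbf z_k\|^2-\|\mathbf b_k-\mathbf z_k\|^2,$$

because both sides expand to $\|\mathbf d_k\|^2+\frac2c\nabla f(\mathbf b_k)^T\mathbf d_k$. For $k\ge1$ the right side is at most zero, since $\mathbf b_k\in C$ and $\mathbf b_{k+1}$ is a point of $C$ nearest to $\mathbf z_k$. Thus the non-negative numbers $f(\mathbf b_k)$ decrease to a limit, and $\mathbf d_k^TM\mathbf d_k\to0$.

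If $c>L$, then $M$ is positive definite, so $\mathbf d_k\to0$. **This completes the proof for $c>L$.**

*Step 3: The endpoint $c=L$.* Since the eigenvalues of $M$ lie in $[0,1]$, Equation (1) gives

$$\|\mathbf z_{k+1}-\mathbf z_k\|^2=\|M\mathbf d_k\|^2\le\mathbf d_k^TM\mathbf d_k\to0 .$$

So Lemma 1 applies to $\mathbf z_{k+1}=G(P_{J_k}\mathbf z_k)$ and yields a limit $\mathbf q$. Call a support *recurrent* if it is selected infinitely often. For every recurrent $J$,

$$G(P_J\mathbf q)=\mathbf q\qquad\text{and}\qquad J\text{ is admissible for }\mathbf q, \tag{4}$$

the first by the lemma and the second by passing to the limit. We claim that $P_J\mathbf q$ is the same for all recurrent $J$. Since $J_k$ is recurrent for large $k$, it then follows that $\mathbf b_{k+1}=P_{J_k}\mathbf z_k$ converges, so $\mathbf d_k\to0$.

Suppose instead that $\mathbf w:=P_J\mathbf q-P_{J'}\mathbf q\ne0$ for recurrent $J,J'$. Both are admissible for $\mathbf q$, so $|\mathbf q(i)|$ takes a single value $\tau$ on the symmetric difference $J\triangle J'$, and $\tau>0$ because $\mathbf w\neq0$. As $|J|=|J'|$, we get $\mathbf w^T\mathbf q=0$. By (1) and (4), we also have $M\mathbf w=0$ and $\mathbf z_k-\mathbf q=M(\mathbf b_k-P_J\mathbf q)$. Since $M$ is symmetric, $\mathbf w^T\mathbf z_k=0$ for every $k$.

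For large $k$, the vectors $\mathbf z_k$ and $\mathbf q$ have the same signs on $J\triangle J'$, and therefore

$$0=\mathbf w^T\mathbf z_k=\tau\big(\|P_J\mathbf z_k\|_1-\|P_{J'}\mathbf z_k\|_1\big).$$

From then on, $J$ is admissible exactly when $J'$ is. The one that comes later in the ranking is thus never selected again, which contradicts its recurrence. ∎

### A.2 ARBITRARY TIES

**Proof of Proposition 1.** Step 2 and the derivation of (4) did not use the ranking. By (4), the points $P_J\mathbf q$ with $J$ recurrent are stationary, and Lemma 1 gives

$$\|\mathbf b_{k+1}-P_{J_k}\mathbf q\|\le\|\mathbf z_k-\mathbf q\|=O(\rho^k).$$

Each of these points is the limit of a subsequence of $\{\mathbf b_k\}$, so each has objective value $\lim_k f(\mathbf b_k)$. This proves the first claim.

For recurrent $J$, the gradient $\nabla f(P_J\mathbf q)=c(P_J\mathbf q-\mathbf q)$ vanishes on $J$. By convexity, $f(P_J\mathbf q)$ therefore equals

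$$\varphi_J(\mathbf y):=\min_{\mathbf b\in\operatorname{range}P_J}(\mathbf y+\mathbf b)^T\Sigma^{-1}(\mathbf y+\mathbf b).$$

This is a quadratic form in $\mathbf y$ whose zero set is $\operatorname{range}P_J$. For $J\ne J'$, the polynomial $\varphi_J-\varphi_{J'}$ is thus non-zero and vanishes only on a null set. For $\mathbf y$ outside these finitely many null sets, only one support can be recurrent. Then $\{\mathbf b_k\}$ converges, and Step 1 applies. ∎

### A.3 OUTLIER REJECTION

**Proof of Proposition 2.** Maximizing the marginal likelihood is the same as minimizing

$$h(S,\boldsymbol\theta):=\mathbf y_S^T\Sigma_S^{-1}\mathbf y_S+\log\det\Sigma_S .$$

By compactness, $a:=\min_{\mathbf l\in\mathbb D}\lambda_{\min}(R_{\mathbf l})$ is positive. Since $R_{\mathbf l}$ has trace $n$, we have $a\le1$ and $\lambda_{\max}(R_{\mathbf l})\le n$. With $t:=\eta+\sigma^2$, the eigenvalues of $\Sigma$, and hence those of $\Sigma_S$, lie in $[at,nt]$. For $\mathbf y_S\neq0$, applying $u\ge\log u$ to $u=\|\mathbf y_S\|^2/(mnt)$ gives

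$$h(S,\boldsymbol\theta)\ge\frac{\|\mathbf y_S\|^2}{nt}+m\log(at)\ge m\log\frac{a\|\mathbf y_S\|^2}{mn}.$$

The last expression does not depend on $\boldsymbol\theta$, and it tends to infinity for each of the finitely many $S$ that meet $V$. On the other hand, $n-|V|\ge m$, so some set $S_0$ of size $m$ avoids $V$, and $h(S_0,\boldsymbol\theta_0)$ stays bounded for any fixed $\boldsymbol\theta_0$. Eventually, therefore, no set that meets $V$ is optimal. ∎
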